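# The Feasible Parameter Region of a Feasible–Infeasible Point Continuation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian's continuation method for a strongly monotone variational inequality with $m$ concave constraints uses a point $x(\varepsilon,\mu)$ depending on two parameters. We ask for which positive parameters this point is feasible, assuming linear independence of the active gradients at the solution. The set $S$ of these parameters is a sector if $m=1$, and it is path connected and has no holes if $m=2$. For $m=3$ it can be any relatively closed subset of the open quadrant that agrees with a sector $\mu\geqslant r^2\varepsilon$ outside a compact subset, even for smooth strongly convex minimization over the orthant. For affine data we determine the worst-case complexity up to a polynomial factor. The largest number of switches between feasibility and infeasibility along a segment on which $\mu$ varies lies between $2^{m-2}$ and $m^22^{m-1}$ for $m\geqslant2$. The largest number of components of $S$ lies between $2^{m-5}$ and $m^42^m$. Both lower bounds hold for strictly convex quadratic programs.

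**Key words:** Variational inequality problems, Continuation method, Feasible parameter region, Universality, Quadratic programming

## 1. Introduction

We study the variational inequality problem of finding $x^*\in X$ such that

$$F(x^*)^T(x-x^*)\geqslant0\quad\forall x\in X,\qquad X=\{x\in R^n\mid g_i(x)\geqslant0,\ i=1,\dots,m\}.\tag{1}$$

Our standing assumptions are those of Jian [1]. The map $F:R^n\to R^n$ is $C^1$ and strongly monotone with modulus $\alpha$, the $g_i$ are concave and $C^2$, and $X$ is nonempty. The gradients of the active constraints are linearly independent at $x^*$ (LICQ), so the multiplier vector $y^*$ is unique.

Building on Chen and Harker [2] and on Kanzow and Jiang [3], Jian approaches $(x^*,y^*)$ through the solutions of

$$F(x)-\nabla g(x)y=0,\tag{2}$$

$$y_i>0,\qquad y_i\big(g_i(x)+\varepsilon y_i\big)=\mu,\quad i=1,\dots,m,\tag{3}$$

where $\varepsilon\geqslant0$ and $\mu>0$. The method is described in [1] as a feasible point method for $\varepsilon=0$ and an infeasible point method for $\varepsilon>0$. However, a positive $\varepsilon$ only permits infeasibility. In Table 3 of [1], computed with

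$$\varepsilon_k=\mu_k=2^{-k-1},\qquad k=0,1,2,\dots,\tag{4}$$

every point after the starting point is feasible. This raises the question of where the method really changes type. Writing $(x(p),y(p))$ for the exact solution of (2)–(3) at $p=(\varepsilon,\mu)$, we ask for the possible shapes of the *feasible parameter region*

$$S=\{p\in\Omega\mid x(p)\in X\},\qquad\Omega=(0,\infty)^2 .$$

The closest earlier results give sufficient conditions for feasibility. A penalty is exact when its slope exceeds the largest multiplier [4]. Xavier [5] and Gonzaga and Castillo [6] obtain feasible points from smooth two-parameter penalties that are steep enough. This suggests that $S$ should resemble the sector $\mu\geqslant\|y^*\|_\infty^2\varepsilon$.

One-parameter paths are known to behave badly in other respects. There are pathological paths for smooth convex data [7, 8], regularization paths with exponentially many pieces [9], and central paths of exponential total curvature [10]. Algebraic upper bounds for central curves are given in [11, 12], and for quadratic programs in [13]. These works do not describe the global shape of $S$, and we know of no earlier study of it.

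We show that the sector picture is asymptotically right near the origin when $y^*\neq0$ (Section 2), and exactly right for one constraint. With two constraints $S$ is still path connected and has no holes (Section 3). With three constraints the sector can be replaced by an arbitrary closed set on any compact part of $\Omega$ (Section 4). For affine data, the worst-case number of components of $S$ is $2^{m+O(\log m)}$, and so is the worst-case number of switches along a segment on which $\mu$ varies (Sections 5 and 6).

The lower bounds rest on the fact that one additional constraint can perform one squaring, while the matrix of the problem stays symmetric and positive definite. Extracting a square from a Taylor expansion and producing oscillations by repeated folding are familiar ideas in the theory of neural networks [14, 15]. Spending only one constraint per squaring is what gives the sharp base 2.

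In what follows $I$ is the identity matrix, and a sign takes one of the values $-1,0,1$. A square matrix $H$, symmetric or not, is positive definite if $v^THv>0$ for $v\ne0$. For $p\in\Omega$ we put

$$\rho=\rho(p)=\sqrt{\mu/\varepsilon}.$$

## 2. The feasible parameter region near the origin

We begin with some terminology and the facts needed from [1].

DEFINITION 1. An *island* is a compact connected component of $S$. A *hole* is a connected component of $\Omega\setminus S$ whose closure is a compact subset of $\Omega$. A segment or a sequence in $\Omega$ has at least $\nu$ *switches* if it contains $\nu+1$ points which, in their natural order, lie alternately inside and outside $S$.

THEOREM 1 [1, Theorem 6, Lemma 6, Theorem 7]. *System (2)–(3) has exactly one solution for all $\varepsilon\geqslant0$, $\mu>0$. The solutions are bounded on bounded sets of parameters, and they tend to $(x^*,y^*)$ as $(\varepsilon,\mu)\to(0,0)$.*

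LEMMA 1. *For $p\in\Omega$, condition (3) is equivalent to $y_i=Y_p(g_i(x))$ for all $i$, where $Y_p:R\to(0,\infty)$ is strictly decreasing and $Y_p(0)=\rho$. Hence $g_i(x(p))$ has the sign of $\rho-y_i(p)$, and $p\in S$ if and only if $\|y(p)\|_\infty\leqslant\rho$.*

*Proof.* Let $Y_p$ be the inverse of the decreasing bijection $s\mapsto\mu/s-\varepsilon s$ from $(0,\infty)$ onto $R$. □

For $y\geqslant0$ the map $x\mapsto F(x)-\nabla g(x)y$ is continuous and strongly monotone, so it has a unique zero $\xi(y)$. Put $G(y)=g(\xi(y))$. A vector $y>0$ equals $y(p)$ if and only if

$$G_i(y)=\mu/y_i-\varepsilon y_i,\qquad i=1,\dots,m.\tag{5}$$

LEMMA 2. *The map $G$ is $C^1$ on $R^m_+$, and*

$$(y-y')^T\big(G(y)-G(y')\big)\geqslant\alpha\|\xi(y)-\xi(y')\|^2.\tag{6}$$

*Moreover $v^TG'(y)v\geqslant0$, with equality only if $\nabla g(\xi(y))v=0$. The map $y(p)$ is $C^1$ on $\Omega$, and*

$$\big(G'(y)+D\big)\,\partial_\varepsilon y=-y,\qquad D=\operatorname{diag}(\mu/y_i^2+\varepsilon).\tag{7}$$

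*Proof.* Inequality (6) is (11) of [1]. With $\xi=\xi(y)$ and $\xi'=\xi(y')$, concavity gives $F(\xi)^T(\xi-\xi')\leqslant y^T(g(\xi)-g(\xi'))$. Add the same inequality with the roles exchanged and use strong monotonicity.

The matrix $H=F'(\xi)-\sum y_i\nabla^2g_i(\xi)$ is positive definite. The implicit function theorem gives $G'=\nabla g^TH^{-1}\nabla g$, which proves the assertions on $G'$. Thus $G'+D$ is positive definite, and the same theorem applied to (5) gives (7). □

THEOREM 2. *Suppose $r=\|y^*\|_\infty>0$. There are $\varepsilon_0,\mu_0>0$ and a continuous function $e:(0,\mu_0]\to(0,\varepsilon_0)$ such that, on $(0,\varepsilon_0]\times(0,\mu_0]$,*

$$(\varepsilon,\mu)\in S\iff\varepsilon\leqslant e(\mu).$$

*Furthermore $\mu/e(\mu)\to r^2$ as $\mu\to0$.*

*Proof.* Let $E$ be diagonal, with $E_{jj}=1$ if $g_j(x^*)>0$ and $E_{jj}=0$ otherwise. By LICQ and Lemma 2, $G'(y^*)+E$ is positive definite. If $g_j(x^*)>0$, then $D_{jj}\geqslant g_j(x(p))/y_j(p)\to\infty$ as $p\to0$. Hence $G'+D$ is uniformly positive definite for small $p$, and (7) gives $\|\partial_\varepsilon y\|\leqslant C$ there, for some $C>0$.

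Choose $\varepsilon_0<r/(4C)$ so that this bound and $\|y\|_\infty\geqslant r/2$ hold on $(0,\varepsilon_0]^2$. For fixed $\mu\leqslant\varepsilon_0$, the function $\log(\varepsilon\|y\|_\infty^2)$ is locally Lipschitz in $\varepsilon$. Its derivative is at least $1/\varepsilon-4C/r>0$ almost everywhere. So $\varepsilon\|y\|_\infty^2$ increases strictly from $0$ to at least $\varepsilon_0r^2/4$.

Take $\mu_0<\min\{\varepsilon_0,\varepsilon_0r^2/4\}$, and let $e(\mu)$ be the unique root of $\varepsilon\|y\|_\infty^2=\mu$. Joint continuity and strict monotonicity make $e$ continuous, and Lemma 1 gives the equivalence. Finally $e(\mu)\leqslant4\mu/r^2$, so $\mu/e(\mu)=\|y(e(\mu),\mu)\|_\infty^2\to r^2$. □

## 3. One and two constraints

In this section the number $n$ of variables is arbitrary.

THEOREM 3. *If $m=1$, then $S=\{p\in\Omega\mid\rho\geqslant y^*\}$.*

*Proof.* Write $y=y(p)$. If $y^*=0$, then (6) gives $G(y)\geqslant G(0)\geqslant0$, so $S=\Omega$.

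If $y^*>0$, then $G(y^*)=0$ and $(y-y^*)G(y)\geqslant\alpha\|x(p)-x^*\|^2$. By Lemma 1, $G(y)<0$ implies $\rho<y\leqslant y^*$, and $G(y)>0$ implies $\rho>y\geqslant y^*$. If $G(y)=0$, then $x(p)=x^*$, and LICQ gives $\rho=y=y^*$. □

For two constraints we move the multipliers and recover the parameters from them. If $y_1>y_2>0$, then (5) is a nonsingular linear system for $(\varepsilon,\mu)$. Its solution $\Pi(y)\in R^2$ is

$$\varepsilon=\frac{y_2G_2(y)-y_1G_1(y)}{y_1^2-y_2^2},\qquad\mu=\varepsilon y_1^2+y_1G_1(y)=\varepsilon y_2^2+y_2G_2(y).\tag{8}$$

Whenever $\Pi(y)\in\Omega$, we have $y(\Pi(y))=y$.

If instead $y(p)=(t,t)$, then $G_1(t,t)$ and $G_2(t,t)$ have a common value $b$. By (5), $y(\cdot)$ and $x(\cdot)$ are then constant on the half-line

$$\{(\varepsilon,\mu)\in\Omega\mid\mu=bt+\varepsilon t^2\},\tag{9}$$

which passes through $p$.

THEOREM 4. *If $m=2$, then $S$ is path connected and has no holes.*

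*Proof.* We first show that every $p\in S$ is the start of a path in $S$ that tends to a point $(0,\mu')$ with $\mu'>0$. Let $y=y(p)$.

Suppose $y_1=y_2=t$. If $b>0$, follow (9). If $b=0$, then $y^*=(t,t)$ and (9) is a ray from the origin. Follow it into the rectangle of Theorem 2, and then decrease $\varepsilon$.

Otherwise we may assume $y_1>y_2$. Then $G_1(y)\geqslant0$, and $G_2(y)>0$ by Lemma 1. For $s\geqslant0$ put

$$y^s=(y_1+s,y_2),\qquad(\varepsilon^s,\mu^s)=\Pi(y^s).$$

By (6), $G_1(y^s)$ is nondecreasing. As long as $\varepsilon^s>0$, formula (8) gives $\mu^s\geqslant\varepsilon^s(y_1+s)^2$, so $\Pi(y^s)\in S$.

Assume that $\varepsilon^s>0$ for all $s$, that is, $y_1^sG_1(y^s)<y_2G_2(y^s)$. The point $\bar x=x(0,1)$ satisfies $g(\bar x)>0$. Put $\xi=\xi(y^s)$ and $d=\|\xi-\bar x\|$. Strong monotonicity and concavity give

$$\begin{aligned}\alpha d^2-\|F(\bar x)\|d&\leqslant F(\xi)^T(\xi-\bar x)\leqslant\sum_{i=1}^2y_i^s\big(g_i(\xi)-g_i(\bar x)\big)\\&\leqslant2y_2\big(g_2(\bar x)+\|\nabla g_2(\bar x)\|d\big)-(y_1+s)g_1(\bar x).\end{aligned}$$

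This bounds $s$ from above independently of $d$, a contradiction. Hence $\varepsilon^s$ has a first zero $s_1$, and $\mu^{s_1}=y_1^{s_1}G_1(y^{s_1})\geqslant0$.

If $\mu^{s_1}=0$, then $G_1(y^{s_1})=G_1(y)=0$, and (6) gives $\xi(y^{s_1})=\xi(y)$. But then $\mu^{s_1}=y_2G_2(y)>0$. So $\mu^{s_1}>0$, and we have the required path.

By Theorem 1 and Lemma 1, for every compact interval $J\subset(0,\infty)$ some rectangle $(0,\varepsilon_1]\times J$ lies in $S$. Any two of our paths enter a common rectangle of this kind. Thus $S$ is path connected.

Now suppose that $W$ is a hole. It is open, and it contains no point with $y_1=y_2$, because (9) is unbounded. Take $p\in W$ and assume $y_1>y_2$, where $y=y(p)$. Then $G_1(y)<0$. Put $p^s=\Pi(y_1-s,y_2)$ for $0\leqslant s<y_1-y_2$. By (6),

$$G_1(y_1-s,y_2)\leqslant G_1(y)<0 .$$

Hence $p^s\in\overline W\subset\Omega$ implies $p^s\notin S$, and so $p^s\in W$. The set of $s$ with $p^s\in W$ is therefore open and closed, and it is the whole interval.

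As $s\to y_1-y_2$, the points $p^s$ have an accumulation point $p'\in\overline W$. It satisfies $y(p')=(y_2,y_2)$ and $G_1(y(p'))<0$. So $p'$ is a point of $W$ with equal multipliers, a contradiction. □

## 4. Universality for smooth data

In this section and the next, $X$ is a nonnegative orthant, $g_i(x)=x_i$, and $F=\nabla f$ for a strongly convex $C^2$ function $f$. LICQ then holds automatically, and $y=\nabla f(x)$. We first show that the sign of the last coordinate can be read off exactly from a problem in which that coordinate is absent.

LEMMA 3. *Write $x=(z,t)$ with $t\in R$, and $x(p)=(z(p),t(p))$. Let $\bar z(p)$ be the continuation point for the function $f(\cdot,0)$. Put $\bar x=(\bar z(p),0)$ and*

$$\sigma(p)=\rho(p)-\partial_tf(\bar x).$$

*Then $t(p)$ has the sign of $\sigma(p)$, and*

$$\big(\nabla f(x(p))-\nabla f(\bar x)\big)^T\big(x(p)-\bar x\big)\leqslant\sigma(p)\,t(p).\tag{10}$$

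*Proof.* Let $\Psi(x)=\nabla f(x)-(Y_p(x_i))_i$. By Lemma 1, $\Psi(x(p))=0$ and $\Psi(\bar x)=(0,-\sigma)$. Since $Y_p$ is decreasing, (10) follows. If $\sigma=0$, then (10) gives $x(p)=\bar x$. If $\sigma\ne0$, then $x(p)\neq\bar x$, and (10) gives $\sigma t>0$. □

LEMMA 4. *Let $c\in R^l$, $r\in R$, and let $h\in C^\infty(R^l)$ have compact support. There is a strongly convex $f\in C^\infty(R^{l+1})$ with bounded Hessian such that*

$$f(z,0)=\tfrac12\|z-c\|^2,\qquad\partial_tf(z,0)=r+h(z),\qquad\|\nabla_zf(z,t)-(z-c)\|\leqslant\tfrac12 .$$

*Proof.* Let $C>0$ bound $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$. Put $\delta=1/(2C)$ and

$$f(z,t)=\tfrac12\|z-c\|^2+\tfrac A2t^2+rt+\delta\sin(t/\delta)\,h(z).$$

The three relations hold and the Hessian is bounded. Its quadratic form at a vector $(a,b)\in R^l\times R$ is at least

$$\tfrac12\|a\|^2-2C\|a\||b|+(A-2C^2)b^2\geqslant\tfrac14\|a\|^2+(A-6C^2)b^2.$$

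It suffices to take $A>6C^2$. □

THEOREM 5. *Let $r\geqslant0$, and let $Z$ be a relatively closed subset of $\Omega$ that coincides with $\{\rho\geqslant r\}$ outside a compact set $K\subset\Omega$. There is a strongly convex $f\in C^\infty(R^3)$ with bounded Hessian such that $S=Z$ for $X=R^3_+$ and $F=\nabla f$.*

*More precisely, let $\psi\in C^\infty(\Omega)$ equal $\rho-r$ outside a compact subset of $\Omega$. Then $f$ can be chosen so that, on all of $\Omega$, $x_1(p)$ and $x_2(p)$ are positive and $x_3(p)$ has the sign of $\psi(p)$.*

*Proof.* We prove the second assertion first. Let $c=(1,2)$, and let $\bar z(p)$ be the continuation point for $\frac12\|z-c\|^2$ on $R^2_+$. Its multipliers $\bar y_i=\bar z_i-i$ are the positive roots of

$$(1+\varepsilon)\bar y_i^2+i\,\bar y_i=\mu,\qquad i=1,2 .$$

They are smooth in $p$, and $\bar y_1>\bar y_2$. Formula (8), with $G_i(y)=y_i+i$, gives a smooth left inverse of $p\mapsto\bar y(p)$. Hence $\bar z$ is a diffeomorphism of $\Omega$ onto an open subset of $R^2$. Define

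$$h(\bar z(p))=\rho(p)-r-\psi(p),$$

and $h=0$ off this open set. Then $h$ is smooth and has compact support.

Take $f$ from Lemma 4. In Lemma 3 we have $\sigma=\psi$, so $x_3(p)$ has the required sign. For $i=1,2$ we have $0<y_i(p)\leqslant x_i(p)-i+\frac12$, so $x_i(p)>0$.

For the first assertion, take a smooth $\omega\geqslant0$ on $\Omega$ whose zero set is $Z$; every relatively closed set admits such a function. Take a smooth $\chi:\Omega\to[0,1]$ with compact support and $\chi=1$ on $K$. Put

$$\psi=-\chi\omega+(1-\chi)(\rho-r).$$

On $K$ we have $\psi=-\omega$. Outside $K$, the functions $-\omega$ and $\rho-r$ are both nonnegative on $Z$ and both negative off $Z$. Therefore $\{\psi\geqslant0\}=Z$. □

For example, $S$ can be the union of a sector and any Cantor set in $\Omega$. By Theorem 4, the number three cannot be lowered. Adding terms $\frac12(x_j-1)^2$ extends the theorem to every $m>3$.

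For the single schedule (4), two constraints already allow arbitrary behaviour.

THEOREM 6. *Let $s_0,s_1,\ldots\in\{-1,1\}$ be arbitrary, and let $p_k$ be given by (4). There is a strongly convex $f\in C^\infty(R^2)$ such that $x(p_k)$ is interior to $R^2_+$ when $s_k=1$ and lies outside $R^2_+$ when $s_k=-1$.*

*Proof.* For the function $\frac12z^2$, the points $\bar z_k=\bar z(p_k)=\sqrt{\mu_k/(1+\mu_k)}$ decrease strictly to zero. Choose smooth $\chi_k\geqslant0$ with disjoint supports in $(0,1)$, with $\chi_k(\bar z_k)>0$ and $\|\chi_k\|_{C^k}\leqslant2^{-k}$. Apply Lemma 4 with $c=0$, $r=1$ and $h=-\sum s_k\chi_k$.

Since $\rho(p_k)=1$, Lemma 3 shows that $t(p_k)$ has the sign $s_k$. If $z(p_k)\leqslant0$, then $y_1(p_k)\leqslant\frac12<\rho$, which contradicts Lemma 1. So $z(p_k)>0$. □

## 5. Lower bounds for quadratic programs

A *quadratic problem of size $m$* is problem (1) with $X=R^m_+$, $g_i(x)=x_i$ and $F(x)=Mx+q$, where $M$ is symmetric and positive definite.

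As an auxiliary object we use a *weighted system of size $n$*:

$$y=Mx+q,\qquad y_i>0,\qquad y_i(x_i+w_i\varepsilon y_i)=\mu,\quad i=1,\dots,n,\tag{11}$$

where $M$ is symmetric positive definite and $w\geqslant0$. The empty system, with $n=0$, is allowed. System (11) says that $y$ minimizes

$$\tfrac12(y-q)^TM^{-1}(y-q)+\tfrac\varepsilon2\sum w_iy_i^2-\mu\sum\log y_i .$$

This function has compact level sets in $\{y>0\}$ and a positive definite Hessian. So (11) has a unique solution, and by the implicit function theorem it is jointly continuous in $(M,q,w,p)$. We again denote it by $(x(p),y(p))$.

If $w>0$, the substitution $x_i=\sqrt{w_i}\,z_i$, $\hat y_i=\sqrt{w_i}\,y_i$ turns (11) into (2)–(3) for a quadratic problem. Its matrix is $W^{1/2}MW^{1/2}$, where $W=\operatorname{diag}(w)$.

DEFINITION 2. Let $K\subset\Omega$ be compact. A family $\phi_1,\dots,\phi_l$ of continuous functions on $K$ is *$n$-representable* if for every $\eta>0$ there are a weighted system of size $n$, affine functions $L_j$ and numbers $\beta_j$ such that

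$$x(p)>0,\qquad\left|\frac{L_j(x(p))}{\sqrt\mu}+\beta_j-\phi_j(p)\right|<\eta\qquad(p\in K,\ j=1,\dots,l).$$

It is *strongly* $n$-representable if, in addition, one can take $w=0$ and $\|M-I\|<\eta$.

Both properties are preserved when we delete members of the family, or append linear combinations of the members and the constant $1$.

LEMMA 5. *The function $u=1/\sqrt\mu$ is strongly $0$-representable. If $0<c<\min_K\rho$ and $v=(\mu/c-c\varepsilon)/\sqrt\mu$, then the pair $(u,v)$ is $1$-representable. This pair maps $\Omega$ homeomorphically onto an open subset of $R^2$.*

*Proof.* For $u$ take $L=1$ and $\beta=0$. For $v$ take $M=(\delta)$, $q=c$ and $w=1$. Then $(1+\delta\varepsilon)y^2-cy-\delta\mu=0$. As $\delta\to0$ we get $y\to c$ and $x\to\mu/c-c\varepsilon>0$, uniformly on $K$. The inverse of $(u,v)$ is given by $\mu=u^{-2}$ and $\varepsilon=(\mu/c-v\sqrt\mu)/c$. □

LEMMA 6. *If $\phi_1,\dots,\phi_l$ is (strongly) $n$-representable, then $\phi_1,\dots,\phi_l,\phi_l^2$ is (strongly) $(n+1)$-representable.*

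*Proof.* Fix a system $(M,q,w)$ as in Definition 2, with solution $\bar x(p)$. Write $L_l(x)=a^Tx+b$, $\beta=\beta_l$ and

$$\tilde\phi=L_l(\bar x)/\sqrt\mu+\beta .$$

By choosing this system accurately enough, we make $\tilde\phi^2$ as close to $\phi_l^2$ as we wish. For small $\delta>0$ consider the weighted system

$$M_\delta=\begin{pmatrix}M&\delta a\\\delta a^T&1+\delta\beta\end{pmatrix},\qquad q_\delta=\begin{pmatrix}q\\\delta b\end{pmatrix},\qquad w_\delta=\begin{pmatrix}w\\0\end{pmatrix}.$$

Denote its solution by $(x,s)$ and its last multiplier by $\tau$. Then

$$\tau=s+\delta\big(L_l(x)+\beta s\big),\qquad s\tau=\mu .$$

At $\delta=0$ the last variable decouples. So, as $\delta\to0$, we have $x\to\bar x$ and $s,\tau\to\sqrt\mu$, uniformly on $K$. For small $\delta$, positivity and the approximations of $\phi_1,\dots,\phi_l$ are therefore preserved. In the strong case, so is the bound on the distance of the matrix from $I$.

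The identity $(\tau+s)^2-4\mu=(\tau-s)^2$ gives

$$\frac4{\delta^2}\left(\frac{\tau+s}{\sqrt\mu}-2\right)=\frac{4\big(L_l(x)+\beta s\big)^2}{\sqrt\mu\,(\tau+s+2\sqrt\mu)}\longrightarrow\tilde\phi^2,$$

uniformly on $K$. Since $\tau+s$ is an affine function of $(x,s)$, the left side has the form required in Definition 2. □

LEMMA 7. *Let $\phi$ be $n$-representable and have no zero on $K$. There is a quadratic problem of size $n+2$ such that, for $p\in K$, the point $x(p)$ is interior to $X$ if $\phi(p)>0$ and lies outside $X$ if $\phi(p)<0$. If $\phi$ is strongly $n$-representable and $\rho$ is constant on $K$, the condition number of the matrix can be taken arbitrarily close to $1$.*

*Proof.* Take a representation $(L,\beta)$ with error less than $\min_K|\phi|$. Append a decoupled variable $s$ with diagonal entry $1$, constant term $0$ and weight $0$. Then $s(p)=\sqrt\mu$, so the affine function $L(x)+\beta s$ has the sign of $\phi$ on $K$.

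Replace all zero weights by a small $\omega>0$. By continuity and compactness, this preserves positivity and the signs on $K$. The substitution following (11) now gives a strictly convex quadratic $f_0$ in $n+1$ variables and an affine function $\ell$. On $K$, the continuation point $\bar z(p)$ of $f_0$ is positive, and $\ell(\bar z(p))$ has the sign of $\phi(p)$. Put

$$f(z,t)=f_0(z)+\tfrac A2t^2-\Lambda t\,\ell(z).$$

In Lemma 3 we have $\sigma=\rho+\Lambda\ell(\bar z)$. Fix $\Lambda$ so large that $\sigma$ has the sign of $\phi$ on $K$.

Let $\alpha_0$ be the least eigenvalue of $\nabla^2f_0$. For large $A$ we have $\nabla^2f\succeq\frac12\operatorname{diag}(\alpha_0I,A)$, and (10) yields

$$\alpha_0\|z(p)-\bar z(p)\|^2\leqslant2\sigma t-At^2\leqslant\sigma^2/A .$$

Thus $z(p)>0$ on $K$ for large $A$, and Lemma 3 gives the first assertion.

In the strong case, $\nabla^2f_0=\omega\operatorname{diag}(M,1)$ with $M$ arbitrarily close to $I$. If $\rho=\rho_0$ on $K$, use instead

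$$f(z,t)=f_0(z)+\tfrac\omega2t^2+t\big(\rho_0-\Lambda\ell(z)\big)$$

with a small $\Lambda>0$. Then $\sigma=\Lambda\ell(\bar z)$ on $K$. As $\Lambda\to0$, we have $z(p)\to\bar z(p)$ uniformly on $K$, and $\nabla^2f\to\omega\operatorname{diag}(M,1,1)$. □

THEOREM 7.

(i) *For any disjoint compact sets $K_+,K_-\subset\Omega$, there is a quadratic problem with $K_+\subset S$ and $K_-\cap S=\emptyset$.*

(ii) *For $m\geqslant2$ and any segment in $\Omega$ on which $\mu$ is not constant, some quadratic problem of size $m$ has at least $2^{m-2}$ switches on that segment.*

(iii) *For $m\geqslant5$ and any nonempty open $O\subset\Omega$, some quadratic problem of size $m$ has at least $2^{m-5}$ islands in $O$. The same statement holds for holes.*

(iv) *For $m\geqslant4$, some quadratic problem of size $m$ has at least $2^{\lfloor m/2\rfloor-1}$ switches on the sequence (4).*

*In (iv), and in (ii) if the segment lies on a ray from the origin, the condition number of $M$ can be taken arbitrarily close to $1$.*

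*Proof.* In each case we construct a function $\phi$ by Lemmas 5 and 6, and then apply Lemma 7.

(i) Let $K=K_+\cup K_-$. By the Weierstrass theorem, some polynomial in $(u,v)$ is positive on $K_+$ and negative on $K_-$. Since $4ab=(a+b)^2-(a-b)^2$, every polynomial can be formed by squarings and linear combinations.

(ii) Let $k=m-2$. Choose an affine function $\theta$ of $u$ that runs monotonically from $1$ to $-1$ along a compact part of the segment. The Chebyshev polynomials satisfy $T_{2j}=2T_j^2-1$, so $\phi=T_{2^k}(\theta)$ is strongly $k$-representable. It equals $(-1)^j$ at the point where $\theta=\cos(j\pi/2^k)$, for $0\leqslant j\leqslant2^k$. Let $K$ consist of these points.

(iii) Let $k=m-4$. Take a closed disc in $O$, and choose $c>0$ below the minimum of $\rho$ on it. By Lemma 5 there are affine functions $\theta$ of $u$ and $\zeta$ of $v$ such that $(\theta,\zeta)$ maps a subset of the disc homeomorphically onto $[-1,1]^2$. The function

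$$\phi=-T_{2^k}(\theta)-2\zeta^2$$

is $(k+2)$-representable. The lines $\theta=\cos(2j\pi/2^k)$, $0\leqslant j\leqslant2^{k-1}$, divide the square into $2^{k-1}$ rectangles. On their boundaries $\phi\leqslant-1$. Each rectangle contains a point $(\cos((2j+1)\pi/2^k),0)$, where $\phi=1$.

Let $K$ consist of these boundaries and points. Each point then lies in a component of $S$ confined to the interior of its rectangle, which is an island. Using $-\phi$ gives holes.

(iv) Let $J=\lfloor m/2\rfloor-1$ and $a=2J+2$. Define $B_j$ by $\log_2B_j=a\,2^{J-1-j}$ for $0\leqslant j<J$. Put $U_0=u/\sqrt2$, $V_0=1$ and

$$U_{j+1}=U_j^2+B_j^2V_j^2,\qquad V_{j+1}=B_jU_jV_j .$$

Both new functions are linear combinations of the two squares $(U_j\pm B_jV_j)^2$. So $\phi=U_J-2^{J+1}V_J$ is strongly $2J$-representable. Performing one unused squaring if $m$ is odd, we see that it is strongly $(m-2)$-representable.

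The ratios $R_j=U_j/V_j$ follow the scaled Heron iteration $R_{j+1}=R_j/B_j+B_j/R_j$. Hence

$$0\leqslant\log_2R_{j+1}-|\log_2R_j-\log_2B_j|\leqslant1 .$$

At the term $k=2ai$ of (4), where $0\leqslant i\leqslant2^J$, we have $\log_2R_0=ai$. Put $i_0=i$ and $i_{j+1}=|i_j-2^{J-1-j}|$. Induction gives

$$0\leqslant i_j\leqslant2^{J-j},\qquad|\log_2R_j-ai_j|\leqslant j .$$

Only the last step changes the parity of $i_j$, so $i_J=1$ for even $i$ and $i_J=0$ for odd $i$. Thus $\log_2R_J\geqslant J+2$ for even $i$, and $\log_2R_J\leqslant J$ for odd $i$. Therefore $\phi$ has the sign $(-1)^i$ at these $2^J+1$ points, which we take as $K$.

The assertion on condition numbers follows from the last part of Lemma 7. □

REMARK 1. These results concern the signs of the constraints at exact solutions of (2)–(3). The violations can be very small, and we claim no bound on the bit size of the data. Theorem 7 is not a lower bound on the number of Newton steps.

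## 6. Upper bounds for affine data

We now show that the base 2 in parts (ii) and (iii) of Theorem 7 cannot be improved, even for nonsymmetric affine maps $F$ and general affine constraints. As in the work of Dedieu, Malajovich and Shub [11] on linear programs, the tool is the multihomogeneous Bézout theorem.

THEOREM 8 [16]. *Consider $m+d$ polynomial equations on $\mathbb C^m\times\mathbb C^d$, the $j$th having degree at most $a_j$ in the first group of variables and at most $b_j$ in the second. The number of isolated solutions is at most the coefficient of $s_1^ms_2^d$ in $\prod_j(a_js_1+b_js_2)$.*

THEOREM 9. *If $F$ and $g_1,\dots,g_m$ are affine, then every segment in $\Omega$ has at most $m^22^{m-1}$ switches, and $S$ has at most $m^42^m$ connected components.*

*Proof.* The map $G$ is now affine. The polynomials

$$\Phi_j(y,p)=y_j\big(G_j(y)+\varepsilon y_j\big)-\mu$$

have degrees at most $(2,1)$ in $(y,p)$. At $(y(p),p)$ the matrix $\partial_y\Phi=\operatorname{diag}(y)(G'+D)$ is nonsingular. Near such a point, the complex solutions of $\Phi=0$ therefore form the graph of a holomorphic extension of $y(\cdot)$.

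In particular, $\gamma_i(p)=G_i(y(p))$ is real analytic. Moreover, suppose that further polynomial equations have a nonsingular zero in $p$ after the substitution $y=y(p)$. Then this zero gives an isolated complex solution of those equations together with $\Phi=0$.

*Switches.* Restrict $p$ to a line, and let $-\eta$ be a regular value of $\gamma_i$ on it. Apply Theorem 8 to $\Phi=0$, $G_i=-\eta$. The number of points of the line in $\Omega$ with $\gamma_i=-\eta$ is at most the coefficient of $s_1^ms_2$ in $(2s_1+s_2)^ms_1$, which is

$$m2^{m-1}.\tag{12}$$

Given $\nu+1$ alternating points, choose $\eta>0$ so small that $\min_i\gamma_i<-\eta$ at each infeasible one. By Sard's theorem we can also make $-\eta$ a regular value of every $\gamma_i$ on the line. Each of the $\nu$ open intervals between the points contains a solution of some equation $\gamma_i=-\eta$. Hence $\nu\leqslant m^22^{m-1}$.

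*Components.* By Theorems 3 and 4 we may assume $m\geqslant3$. Take $\nu$ points in distinct components of $S$, and a compact rectangle $B\subset\Omega$ containing them. For all sufficiently small $\eta_1,\dots,\eta_m>0$, these points lie in distinct components of

$$S'=\{p\in B\mid\gamma_i(p)\geqslant-\eta_i,\ i=1,\dots,m\}.$$

Indeed, a decreasing intersection of compact connected sets is connected.

By Sard's theorem we can choose the $\eta_i$ so that $-\eta_i$ is a regular value of $\gamma_i$ and of its restrictions to the four lines bounding $B$, and so that $(-\eta_i,-\eta_j)$ is a regular value of $(\gamma_i,\gamma_j)$ for $i\ne j$. The sets $\Gamma_i=\{\gamma_i=-\eta_i\}$ are then smooth curves. Choose a generic linear function $\lambda$, which is nonconstant on each side of $B$ and has only nondegenerate critical points on each $\Gamma_i$.

Every component of $S'$ contains a point minimizing $\lambda$ on that component. This point is a corner of $B$, a point of some $\Gamma_i\cap\partial B$, a point of some $\Gamma_i\cap\Gamma_j$, or a critical point of $\lambda$ on some $\Gamma_i$. Otherwise $\lambda$ would decrease along an arc in $S'$ starting from it. We count the four kinds.

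There are four corners, and (12) gives at most $4m^22^{m-1}$ points of the second kind. Theorem 8, with the product $(2s_1+s_2)^ms_1^2$, bounds the size of each $\Gamma_i\cap\Gamma_j$ by $\binom m22^{m-2}$.

For the last kind, let the vector $d$ span the kernel of $\lambda$, and put

$$\Delta_i(y,p)=\det\begin{pmatrix}\partial_y\Phi&(\partial_p\Phi)d\\G_i'&0\end{pmatrix},$$

where $G_i'$ is the $i$th row of $G'$. On $y=y(p)$, the Schur complement formula gives $\Delta_i=\det(\partial_y\Phi)\,\partial_d\gamma_i$. A nondegenerate critical point on $\Gamma_i$ is a nonsingular zero of $(\gamma_i+\eta_i,\partial_d\gamma_i)$. It therefore gives an isolated solution of $\Phi=0$, $G_i=-\eta_i$, $\Delta_i=0$.

Each term of $\Delta_i$ has one constant factor, one factor of degrees at most $(2,0)$, and $m-1$ factors of degrees at most $(1,1)$. So $\Delta_i$ has degrees at most $(m+1,m-1)$. By Theorem 8, the number of critical points on $\Gamma_i$ is at most

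$$(m+1)\binom m22^{m-2}+(m-1)m2^{m-1}=m(m-1)(m+5)2^{m-3}.$$

Adding the four counts, we obtain for $m\geqslant3$

$$\nu\leqslant4+m^22^{m+1}+\binom m2^22^{m-2}+m^2(m-1)(m+5)2^{m-3}\leqslant m^42^m,$$

since each of the four terms is at most $\frac14m^42^m$. □

## 7. Examples

We finish by applying the results to the two test problems of [1].

EXAMPLE 1. The first problem has one constraint. At $x^*=(1,0,0)^T$ we have $F(x^*)=(-1.8,0,0)^T$ and $\nabla g(x^*)=(-2,0,0)^T$, so $y^*=0.9$. Theorem 3 gives

$$S=\{(\varepsilon,\mu)\in\Omega\mid\mu\geqslant0.81\,\varepsilon\}.$$

Thus the schedule (4) never produces an infeasible point, which explains Table 3 of [1]. In the mixed schedule (19) of [1], $\mu_k/\varepsilon_k\leqslant\frac12$ for odd $k\geqslant3$, while $\varepsilon_k\in\{0,\mu_k\}$ for all other $k$. The infeasible iterates after the starting point are therefore exactly $x_4,x_6,x_8,\dots$, in agreement with Table 2.

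EXAMPLE 2. The second problem has four constraints, with $F(x^*)=(30,40,160)^T$ and $y^*=(0,10,130,30)^T$. By Theorem 2, small parameters give a feasible point exactly when $\varepsilon\leqslant e(\mu)$, where $e(\mu)\sim\mu/16900$. The schedule (4) is thus eventually infeasible, as Table 6 of [1] indicates. Any schedule with $\mu_k\to0$ and $\varepsilon_k=\mu_k/17000$ is eventually feasible.
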